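# A SHORT CONVERGENCE PROOF FOR THE SUN–WOMERSLEY DAMPED GAUSS–NEWTON METHOD FOR BOX CONSTRAINED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Sun and Womersley for their damped Gauss–Newton method, applied to a box constrained variational inequality with a continuously differentiable map $F$. If the iterates accumulate at an R-regular solution, possibly a degenerate one, then they converge to it Q-superlinearly. The rate is Q-quadratic if $F'$ is Lipschitz continuous near that solution and the regularization exponent is at least one. If $F$ is a uniform P-function, the merit function has bounded level sets and the method converges to the unique solution from every starting point. The proof rests on Euler's identity for a homogeneous function of two variables and on one determinant expansion. It needs neither the calculus of semismooth functions nor a case-by-case description of the generalized Jacobian.

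**Key words.** variational inequality problems, box constraints, merit functions, Gauss–Newton method, principal minors, superlinear convergence

**AMS subject classifications.** 90C33, 90C30, 65H10

## 1. Introduction.

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and bounds $-\infty\le l_i<u_i\le+\infty$ define the box $S=\{x\in\mathbb R^n\mid l\le x\le u\}$. The problem VIP$(l,u,F)$ asks for a point $x\in S$ with

$$F(x)^T(y-x)\ge0\quad\text{for all } y\in S.\tag{1.1}$$

For $S=\mathbb R^n_+$ this is the nonlinear complementarity problem, which can be written as a system of equations by means of the Fischer–Burmeister function [7]

$$\phi(p,q):=\sqrt{p^2+q^2}-p-q .$$

Newton and Gauss–Newton methods for that system were analyzed in [2, 3, 4, 10]. Sun and Womersley [18] treated general boxes. With the convention $\phi(+\infty,q)=-q$ and with $\psi(p,q):=[-\phi(p,q)]_+^2+[-p]_+^2$, their residual $G$ and merit function $f$ are given by

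$$g_i(a,b):=\sqrt{\psi(a-l_i,b)+\psi(u_i-a,-b)},\qquad G_i(x):=g_i(x_i,F_i(x)),\qquad f:=\tfrac12\|G\|^2.\tag{1.2}$$

Their main result [18, Theorem 7.2 and Corollary 7.3] concerns a damped Gauss–Newton method for minimizing $f$. The method converges superlinearly whenever it accumulates at an R-regular solution, and it converges from every starting point when $F$ is a uniform P-function.

The proof in [18] has many parts. It establishes semismoothness of $G$ by the composition theorems of Mifflin [11] and Fischer [8], and it describes the generalized Jacobian in fifteen cases. It also compares $f$ with the projection residual and proves a separate theorem on stationary points. It refers to [4, 13] for nonsingularity, to [4] for coercivity, to [3] for global convergence, and to [9] for existence and uniqueness. Related reformulations of box constrained problems are studied in [5, 14], also through semismoothness, and a different Newton method is studied in [17]. We know of no other proof for the function (1.2).

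Here we prove the same result, with the same hypotheses, from two observations.

- The function $g_i$ is the norm of the positive parts of at most four functions. Near any point, each of these is either smooth or homogeneous about that point. Taylor's formula or Euler's identity therefore gives the linearization estimate behind the convergence rate.
- Up to sign, $\det G'$ is a nonnegative combination of principal minors of $F'$, with total weight at least $2^{-n}$. This gives the uniform nonsingularity needed for the local theory, and it shows that stationary points are solutions when $F$ is a uniform P-function.

Beyond elementary calculus and linear algebra we use only Rademacher's theorem, that a locally Lipschitz map is differentiable almost everywhere.

The theorem and the general plan belong to [18], and the individual tools are not new. Euler's identity is a familiar way to check semismoothness of a homogeneous function at the origin. Expansion in principal minors is classical (see [1]), and the reading of regularity as a sign condition on determinants is found in Robinson [16]. Section 3 is a direct version of the coercivity argument of Facchinei and Soares [4]. Section 6 uses a standard line search argument (see [12]) and the local analysis of [3, 13, 15]. Our contribution is to combine these tools so that the intermediate theory is no longer required.

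Section 2 examines $g_i$, section 3 bounds the level sets, and section 4 contains the estimates on the iteration matrices. The method is recalled in section 5 and its convergence is proved in section 6. Section 7 closes with a remark on stationary points.

Norms are Euclidean, $[t]_+=\max\{t,0\}$, and $e_i$ and $F_i'(x)$ are the $i$th rows of $I$ and $F'(x)$. The set $\partial_BG(x)$ consists of all limits of $G'(y)$ as $y\to x$ through points where $G$ is differentiable. A *P-matrix* is a matrix whose principal minors are all positive; the empty matrix has determinant $1$. The map $F$ is a *uniform P-function* if, for some $\mu>0$,

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n.\tag{1.3}$$

## 2. Some preliminaries.

Away from the origin, $-\nabla\phi(p,q)=(1-p/s,\,1-q/s)$ with $s=\sqrt{p^2+q^2}$. Both entries lie in $[0,2]$, and their sum is at least $2-\sqrt2>\frac12$. Euler's identity $\phi(p,q)=\nabla\phi(p,q)^T(p,q)$ then yields an inequality of Tseng [19]:

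$$-\phi(p,q)\ge\tfrac12\min\{p,q\}\qquad(p,q\ge0).\tag{2.1}$$

Squaring shows that $-\phi(p,q)>0$ exactly when $p,q>0$. Both facts persist for $p=+\infty$.

Fix $i$, and until the end of Lemma 2.1 write $g,l,u$ for $g_i,l_i,u_i$. For $z=(a,b)$ we have $g(z)^2=\sum_j[c_j(z)]_+^2$, where the $c_j$ are as follows.

| Function | Set on which it is positive |
|---|---|
| $c_1=-\phi(a-l,b)$ | $a>l,\ b>0$ |
| $c_2=a-u$ | $a>u$ |
| $c_3=-\phi(u-a,-b)$ | $a<u,\ b<0$ |
| $c_4=l-a$ | $a<l$ |

We omit $c_2$ if $u=+\infty$ and $c_4$ if $l=-\infty$. Each $c_j$ is Lipschitz continuous. It is either affine, or positively homogeneous of degree one about a *vertex* and $C^\infty$ elsewhere. The vertex is $(l,0)$ for $c_1$ and $(u,0)$ for $c_3$, when these bounds are finite.

By the table, the zero set of $g$ is

$$\Gamma=\{(a,b)\in\mathbb R^2\mid l\le a\le u,\ \ b(t-a)\ge0\text{ for all real }t\in[l,u]\}.\tag{2.2}$$

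Condition (1.1) separates by coordinates, so $x$ solves VIP$(l,u,F)$ if and only if $G(x)=0$.

**Lemma 2.1.** *The function $g$ is Lipschitz continuous and $g^2$ is continuously differentiable. For $z\notin\Gamma$,*

$$\nabla g(z)=\pm(\alpha,\beta)\quad\text{with}\quad\alpha,\beta\ge0,\quad\alpha+\beta\ge\tfrac12.\tag{2.3}$$

*As $z\notin\Gamma$ tends to a point $z^*=(a^*,b^*)\in\Gamma$,*

(i) $g(z)-\nabla g(z)^T(z-z^*)=O(\|z-z^*\|^2)$;

(ii) *$\alpha\to0$ if $l<a^*<u$, and $\beta\to0$ if $b^*\ne0$.*

*Proof.* Lipschitz continuity is inherited from the $c_j$. The function $[c_j]_+^2$ is $C^1$ wherever $c_j$ is smooth. At a vertex it vanishes to second order and its gradient $2[c_j]_+\nabla c_j$ tends to zero. Hence $g^2$ is $C^1$.

Let $z\notin\Gamma$. Summing over the $j$ with $c_j(z)>0$, and putting $\lambda_j=c_j(z)/g(z)\in(0,1]$, we get

$$g(z)=\sum\lambda_jc_j(z),\qquad\nabla g(z)=\sum\lambda_j\nabla c_j(z),\qquad\sum\lambda_j\ge\sum\lambda_j^2=1.\tag{2.4}$$

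By the table, these $j$ all lie in $\{1,2\}$ or all lie in $\{3,4\}$. Each of $\nabla c_1,\nabla c_2,-\nabla c_3,-\nabla c_4$ has nonnegative entries with sum at least $\frac12$. This proves (2.3).

For $z$ near $z^*$, only indices with $c_j(z^*)=0$ occur in (2.4). For such an index,

$$c_j(z)-\nabla c_j(z)^T(z-z^*)$$

is zero by Euler's identity if $z^*$ is the vertex of $c_j$, and is $O(\|z-z^*\|^2)$ by Taylor's formula otherwise. Now (2.4) gives (i).

If $l<a^*<u$, the functions that vanish at $z^*$ are $c_1$ and $c_3$. Near $z^*$ they are smooth and vanish on the horizontal line through $z^*$, so $\partial c_j/\partial a\to0$. If $b^*\ne0$, the functions that vanish at $z^*$ are $c_1,c_4$ (for $b^*>0$) or $c_2,c_3$ (for $b^*<0$). Near $z^*$ they are smooth and vanish on the vertical line through $z^*$, so $\partial c_j/\partial b\to0$. Now (2.4) gives (ii). ∎

It follows that $G$ is locally Lipschitz continuous and that $f$ is continuously differentiable. The sets $\partial_BG(x)$ are therefore locally bounded, and they are nonempty by Rademacher's theorem. Taking limits in $\nabla f(y)=G'(y)^TG(y)$ gives

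$$\nabla f(x)=V^TG(x)\quad\text{for all }V\in\partial_BG(x).\tag{2.5}$$

The next lemma will allow us to disregard the zeros of $G_i$ when forming $\partial_BG$.

**Lemma 2.2.** *If $G_i(y)=0$ and $G_i$ is differentiable at $y$, then $F_i(y)=0$ and $F_i'(y)=0$.*

*Proof.* Since $y$ minimizes $G_i$, we have $G_i(x)=o(\|x-y\|)$. As $G_i(x)\ge\max\{x_i-u_i,\,l_i-x_i\}$, this forces $l_i<y_i<u_i$. For $x$ near $y$, applying (2.1) to $c_1$ or $c_3$ gives

$$2G_i(x)\ge\min\{x_i-l_i,\ u_i-x_i,\ |F_i(x)|\}.$$

The first two entries stay away from zero, so $F_i(x)=o(\|x-y\|)$. ∎

## 3. Bounded level sets.

**Theorem 3.1.** *If $F$ is a uniform P-function, then every level set of $f$ is bounded.*

*Proof.* Fix $\gamma\ge0$. By (2.1) there is a $\tau>0$ such that, for all $i$, $g_i(a,b)>\gamma$ whenever $a,b\ge\tau$ or $a,b\le-\tau$. Let $C=[-\tau,\tau]^n$. Suppose that $\|G(x)\|\le\gamma$ and $x\notin C$, and let $y$ be the projection of $x$ onto $C$.

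An index $i$ attaining the maximum in (1.3) has $x_i\ne y_i$, so $|x_i|>\tau$. If $x_i>\tau$, then $F_i(x)<\tau$ by the choice of $\tau$. Since $0<x_i-y_i\le\|x-y\|$, (1.3) gives

$$\mu\|x-y\|\le F_i(x)-F_i(y)\le\tau+\max_C\|F\|.$$

If $x_i<-\tau$, the same bound follows with the signs reversed. Thus $x$ lies within a fixed distance of $C$. ∎

## 4. Nonsingularity conditions.

Let $x^*$ be a solution and $M=F'(x^*)$. Partition the indices into

$$\mathcal I=\{i\mid l_i<x_i^*<u_i\},\qquad\mathcal K=\{i\mid F_i(x^*)\ne0\},$$

and the set $\mathcal J$ of the remaining, degenerate, indices. As in [18], $x^*$ is *R-regular* if $M_{\mathcal{II}}$ is nonsingular and $N=M_{\mathcal{JJ}}-M_{\mathcal{JI}}M_{\mathcal{II}}^{-1}M_{\mathcal{IJ}}$ is a P-matrix. Schur's formula states that

$$\det M_{\mathcal I\cup\mathcal L,\,\mathcal I\cup\mathcal L}=\det M_{\mathcal{II}}\,\det N_{\mathcal{LL}}\qquad(\mathcal L\subseteq\mathcal J).$$

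Hence R-regularity is equivalent to the following condition:

$$\text{the minors }\det M_{\mathcal{TT}},\ \ \mathcal I\subseteq\mathcal T\subseteq\mathcal I\cup\mathcal J,\ \text{ are nonzero and have the same sign.}\tag{4.1}$$

In particular, a solution at which $F'$ is a P-matrix is R-regular.

**Proposition 4.1.** *Let $x^*$ be either an R-regular solution or an arbitrary point at which $F'$ is a P-matrix.*

(i) *There is a $\kappa$ such that, for all $x$ near $x^*$, every $V\in\partial_BG(x)$ is nonsingular and $\|V^{-1}\|\le\kappa$.*

(ii) *If $x^*$ is a solution, then $G(x)-V(x-x^*)=o(\|x-x^*\|)$ as $x\to x^*$, uniformly in $V\in\partial_BG(x)$. The right-hand side improves to $O(\|x-x^*\|^2)$ if $F'$ is Lipschitz continuous near $x^*$.*

*Proof.* In the P-matrix case put $M=F'(x^*)$, $\mathcal I=\mathcal K=\emptyset$ and $\mathcal J=\{1,\dots,n\}$, so that (4.1) holds in both cases.

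Let $y\to x^*$ through points where $G$ is differentiable. For $i\in\mathcal K$ we have $F_i(x^*)\ne0$. For $i\notin\mathcal K$ we have $F_i'(x^*)\neq0$, by (4.1) with $\mathcal T=\mathcal I\cup\mathcal J$. Lemma 2.2 therefore shows that all $G_i(y)$ are positive once $y$ is near $x^*$. By (2.3) and the chain rule,

$$G_i'(y)=\pm\big(\alpha_ie_i+\beta_iF_i'(y)\big),$$

where $\alpha_i,\beta_i\ge0$ are bounded and $\alpha_i+\beta_i\ge\frac12$.

(i) The determinant is linear in each row, so

$$\pm\det G'(y)=\sum_{\mathcal T\subseteq\{1,\dots,n\}}w_{\mathcal T}\det F'(y)_{\mathcal{TT}},\qquad w_{\mathcal T}=\prod_{i\notin\mathcal T}\alpha_i\prod_{i\in\mathcal T}\beta_i.\tag{4.2}$$

The weights are nonnegative and bounded, and their sum is $\prod_i(\alpha_i+\beta_i)\ge2^{-n}$. By Lemma 2.1(ii), $w_{\mathcal T}\to0$ if $\mathcal T$ omits an index of $\mathcal I$ or contains an index of $\mathcal K$. The other sets $\mathcal T$ are those in (4.1), and their terms cannot cancel. Hence

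$$\liminf_{y\to x^*}|\det G'(y)|\ge2^{-n}\delta,$$

where $\delta>0$ is the smallest modulus of the minors in (4.1). Passing to limits, we get $|\det V|\ge2^{-n-1}\delta$ for all $V\in\partial_BG(x)$ and all $x$ in an open ball about $x^*$. These matrices are bounded, so Cramer's rule gives (i).

(ii) With $z=(y_i,F_i(y))$ and $z^*=(x_i^*,F_i(x^*))$,

$$G_i(y)-G_i'(y)(y-x^*)=\big[g_i(z)-\nabla g_i(z)^T(z-z^*)\big]\pm\beta_i\big[F_i(y)-F_i(x^*)-F_i'(y)(y-x^*)\big].$$

The first bracket is $O(\|y-x^*\|^2)$ by Lemma 2.1(i). The second is $o(\|y-x^*\|)$, and it is $O(\|y-x^*\|^2)$ if $F'$ is Lipschitz continuous near $x^*$. On open balls about $x^*$, the resulting bounds again pass from the pairs $(y,G'(y))$ to their limits $(x,V)$. ∎

We also need a well-known fact, which we prove by the eigenvalue argument of Fiedler and Pták [6].

**Lemma 4.2.** *If $F$ is a uniform P-function, then $F'(x)$ is a P-matrix for every $x$.*

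*Proof.* Let $M=F'(x)$. Put $y=x+th$ in (1.3), divide by $t^2$ and let $t\downarrow0$. This gives $\max_ih_i(Mh)_i\ge\mu\|h\|^2$ for all $h$. If $\det M_{\mathcal{TT}}\le0$, then the monic polynomial $\det(M_{\mathcal{TT}}+tI)$ has a root $t\ge0$. A corresponding nonzero null vector, extended by zeros, satisfies $h_i(Mh)_i=-th_i^2\le0$ for all $i$. This is a contradiction. ∎

## 5. The damped Gauss–Newton method.

The method of [18] has parameters $\rho\in(0,1)$, $\sigma\in(0,\frac12)$ and $p_1,p_2>0$. Starting from any $x^0\in\mathbb R^n$, it performs the following steps for $k=0,1,\dots$.

*Step 1.* Terminate if $\nabla f(x^k)=0$.

*Step 2.* Take any $V_k\in\partial_BG(x^k)$ and compute $d^k$ from

$$\big(V_k^TV_k+p_1\|G(x^k)\|^{p_2}I\big)d^k=-\nabla f(x^k).\tag{5.1}$$

*Step 3.* Put $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$f(x^k+td^k)\le f(x^k)+\sigma t\nabla f(x^k)^Td^k.\tag{5.2}$$

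If $\nabla f(x^k)\ne0$, then $G(x^k)\ne0$ by (2.5), and the matrix in (5.1) is positive definite. Thus $\nabla f(x^k)^Td^k<0$, the step $t_k$ exists, and $f(x^{k+1})<f(x^k)$.

## 6. Convergence analysis.

In the two theorems below, $\{x^k\}$ is an infinite sequence produced by the method.

**Theorem 6.1.** *The gradient $\nabla f$ vanishes at every accumulation point of $\{x^k\}$.*

*Proof.* Suppose that $x^k\to\bar x$ along a subsequence and that $\nabla f(\bar x)\ne0$, so that $G(\bar x)\ne0$. Refine the subsequence so that $V_k$ converges. The matrices in (5.1) then have a positive definite limit, so $d^k\to\bar d$ with $\nabla f(\bar x)^T\bar d<0$.

Choose $t\in\{1,\rho,\rho^2,\dots\}$ for which (5.2) holds strictly at $(\bar x,\bar d)$. By continuity, $t_k\ge t$ for all large $k$ in the subsequence. For these $k$,

$$f(x^k)-f(x^{k+1})\ge\sigma t\,|\nabla f(x^k)^Td^k|\ \longrightarrow\ \sigma t\,|\nabla f(\bar x)^T\bar d|>0.$$

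This is impossible, because $f(x^k)$ is decreasing and nonnegative. ∎

**Theorem 6.2** (Sun and Womersley). *If an accumulation point $x^*$ of $\{x^k\}$ is an R-regular solution of VIP$(l,u,F)$, then $x^k\to x^*$ Q-superlinearly. If in addition $F'$ is Lipschitz continuous near $x^*$ and $p_2\ge1$, then the rate is Q-quadratic.*

*Proof.* Consider one iteration from a point $x=x^*+h$, with matrix $V\in\partial_BG(x)$ and direction $d$. All estimates below refer to $h\to0$ and are uniform in $V$. Put

$$r=G(x)-Vh,\qquad\nu=p_1\|G(x)\|^{p_2}.$$

Then $r=o(\|h\|)$ by Proposition 4.1(ii), and $\nu=O(\|h\|^{p_2})$. By (2.5) and (5.1),

$$(V^TV+\nu I)(h+d)=\nu h-V^Tr,$$

so Proposition 4.1(i) gives

$$\|x+d-x^*\|\le\kappa^2\big(\nu\|h\|+\|V\|\,\|r\|\big)=o(\|h\|).\tag{6.1}$$

We next show that the unit step is accepted. From $\|h\|\le\kappa(\|G(x)\|+\|r\|)$ we get $\|h\|=O(\|G(x)\|)$. Since $G$ is locally Lipschitz continuous and $G(x^*)=0$, (6.1) then yields $f(x+d)=o(f(x))$. Moreover, (5.1) and (2.5) give

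$$\|Vd\|^2\le-\nabla f(x)^Td=-G(x)^TVd\le\|G(x)\|\,\|Vd\|.$$

Hence $\|Vd\|\le\|G(x)\|$ and $-\nabla f(x)^Td\le2f(x)$. For small $h$ it follows that

$$f(x+d)\le(1-2\sigma)f(x)\le f(x)+\sigma\nabla f(x)^Td.$$

Thus there is a ball about $x^*$ in which every iteration takes the unit step and at least halves the distance to $x^*$. Some iterate enters this ball, so the whole sequence converges to $x^*$, and (6.1) shows that the rate is Q-superlinear. Under the additional hypotheses, $r=O(\|h\|^2)$ and $\nu=O(\|h\|)$, so the bound in (6.1) is $O(\|h\|^2)$. ∎

**Corollary 6.3** (Sun and Womersley). *Let $F$ be a uniform P-function. Then VIP$(l,u,F)$ has exactly one solution $x^*$. From any starting point, the method either terminates at $x^*$ or produces a bounded sequence that converges to $x^*$ Q-superlinearly. The rate is Q-quadratic if $F'$ is Lipschitz continuous near $x^*$ and $p_2\ge1$.*

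*Proof.* The iterates are bounded by Theorem 3.1. Let $x^*$ be the last iterate if the method terminates, and an accumulation point otherwise. By Step 1 or Theorem 6.1, $V^TG(x^*)=\nabla f(x^*)=0$ for $V\in\partial_BG(x^*)$. Since $F'(x^*)$ is a P-matrix by Lemma 4.2, Proposition 4.1(i) shows that $V$ is nonsingular. Hence $G(x^*)=0$. So $x^*$ is a solution, it is R-regular, and Theorem 6.2 applies if the sequence is infinite.

Finally, by (2.2), any two solutions $x,y$ satisfy $F_i(x)(y_i-x_i)\ge0$ and $F_i(y)(x_i-y_i)\ge0$ for all $i$. Adding these inequalities and using (1.3) gives $x=y$. ∎

## 7. Final remarks.

Theorem 6.1, Theorem 6.2 and Corollary 6.3 are Theorem 7.1, Theorem 7.2 and Corollary 7.3 of [18]. No assumption was made on the degenerate set $\mathcal J$ beyond R-regularity, and the bounds may be finite or infinite.

The stationary point criterion [18, Theorem 4.2] was not needed above, but it also follows from the determinant expansion. Let $\nabla f(x)=0$. Form the matrix $W$ whose $i$th row is $G_i'(x)=\pm(\alpha_ie_i+\beta_iF_i'(x))$ if $G_i(x)>0$, and is $e_i$ (that is, $\alpha_i=1$, $\beta_i=0$) otherwise. Then $W^TG(x)=\nabla f(x)=0$. Put $\mathcal P=\{i\mid\alpha_i=0\}$ and $\mathcal R=\{i\mid\alpha_i\beta_i>0\}$. In the expansion (4.2) for $W$, the weight $w_{\mathcal T}$ is positive exactly when $\mathcal P\subseteq\mathcal T\subseteq\mathcal P\cup\mathcal R$.

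Now assume that $F'(x)_{\mathcal{PP}}$ is nonsingular and that its Schur complement in $F'(x)_{\mathcal P\cup\mathcal R,\,\mathcal P\cup\mathcal R}$ has nonnegative principal minors. The term with $\mathcal T=\mathcal P$ is nonzero, and by Schur's formula no term has the opposite sign. Hence $W$ is nonsingular, $G(x)=0$, and $x$ solves VIP$(l,u,F)$.
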